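# Adaptive Compressive Sensing of Tree Sparse Signals: The Optimal Energy for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soni and Haupt showed that the support of a $k$-tree-sparse vector in $\mathbb R^p$ with amplitudes at least one can be recovered from $O(k)$ noisy adaptive measurements of total energy $O(k\log k)$. Their procedure waits for feedback at every level of the tree. For $k\gtrsim\log^2p$, we determine up to constants the energy needed with $r$ rounds of arbitrary linear measurements, simultaneously for all $r$. For fixed $r\ge2$ it is $k(p/k)^{1/r}(\log k)^{2/r}$. We also obtain the original guarantee, up to constants, in about $\log(p/k)/\log\log k$ rounds, and show that this number is optimal, including its leading constant.

## I. Introduction

Adaptive compressed sensing (CS) uses past observations to decide where sensing resources should go. Let $x=D\alpha$, where $D$ is a known dictionary with $p$ orthonormal columns. We observe
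$$y_i=\phi_i^Tx+w_i,$$
with iid $\mathcal N(0,1)$ noises $w_i$, and pay the *energy* $\sum_i\|\phi_i\|^2$. The entries of $\alpha$ are indexed by a complete $d$-ary tree, $d\ge2$, with levels $0,\dots,h$. The vector is *$k$-tree-sparse* if its support $S$ is a connected set of $k$ nodes containing the root. Let $\mathcal X_{k,\mu}$ be the class of such vectors whose nonzero entries have magnitude at least $\mu$.

Soni and Haupt [1] analyzed a top-down procedure that measures the children of each coefficient found to be significant. Their main theorem recovers $S$ with probability $1-k^{-c_1}$ from $dk+1$ measurements of energy $O(k\log k/\mu^2)$. For binary trees, they later proved that adaptive procedures need energy $\Omega(k/\mu^2)$, and that non-adaptive Gaussian designs need $\Omega(p\log k/\mu^2)$ [2]. Related results cover unstructured supports [3] and other structured classes [4].

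Between these extremes lie procedures with $r$ *rounds*. In each round, a finite batch of test vectors is chosen from earlier observations and internal randomness. Kamath and Price [5] studied the number of measurements needed for unstructured sparse recovery in this setting. Gerbner and Keszegh [6] studied the noiseless search for one path in a tree, where querying several complete levels per round is optimal. Combining that strategy with the test of [1] costs energy of order $k(p/k)^{1/r}\log k/\mu^2$.

We show that this cost can be improved from three rounds on, and we find the optimal order for every $r$. Our procedure steers each round by cheap, unreliable measurements taken ahead of the reliable ones. Our converse holds for arbitrary test vectors. When rounds are unrestricted, it also closes the logarithmic gap in [2].

Section II gives the procedure and the main results. Section III explains how each stage is compressed into few measurements. Section IV concludes, and Section V contains the proofs.

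## II. Few-Round Adaptive CS for Tree Sparse Signals

Throughout, $k$ and $\mu$ are known and
$$h^2\le k<p/d .$$
Implicit constants depend only on $d$ and $c_1$, and never on $r$. Write $|v|$ for the level of a node and $T(v)$ for the subtree rooted at it. Put $L=\log k$, $\lambda=\lceil\log_dL\rceil$, and
$$B=\Big(\frac pk\,L^{\min\{r,2\}}\Big)^{1/r},\qquad 
R_r=\frac{k}{\mu^2}\Big(L+\frac{B}{\min\{r,\log(eB)\}}\Big).\tag{1}$$
In describing and analyzing procedures we take $D=I$ and $\mu=1$, without loss of generality. We also extend the tree below level $h$ with zero coefficients. These coordinates are omitted from the physical test vectors.

The procedure has $r$ stages, aimed at levels $J_1<\dots<J_r$. Let $b$ be the least integer above $\lambda$ with $d^b\min\{r,b\}\ge e^2dB$, and let $\kappa_t=\min\{t,b\}$. Draw $\zeta$ uniformly from $[0,1)$ and set
$$\bar J_1=\lceil\log_dk\rceil+b-\lambda,\qquad \bar J_{t+1}=\bar J_t+b+\lceil\log_d\kappa_t\rceil,\qquad J_t=\bar J_t+\lfloor\zeta\kappa_t\rfloor .$$
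The random shifts keep the support from being concentrated at the target levels.

Stage $t$ has a set $P_t$ of *probes*. The set $P_1$ consists of levels $0,\dots,J_1$. A *tip* is a probe with no child in $P_t$. The *block* $N(u)$ of a tip $u$ consists of $u$ and its descendants in the next $\lambda$ levels. These descendants are called *hints*. For $z\in N(u)$, put $\nu(z)=|u|+\lambda-|z|$. Give every probe the weight $q=L$, and every hint $z$ the weight $q(z)=\nu(z)+1$.

The stage spends energy proportional to $q(v)$ on each probe and hint $v$, and *flags* the nodes that appear nonzero, as specified in Section III. Working downward, a flagged probe joins $\widehat S$ if it is the root or its parent is in $\widehat S$. Let $F_t$ be the set of tips that join.

Hints serve only to design the next stage. For $u\in F_t$, let $H(u)$ consist of $u$ and the hints reachable from $u$ through flagged hints only. The set $P_{t+1}$ consists, for each $u\in F_t$, of:

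- **(P1)** the strict descendants of $u$ down to level $J_{t+1}-\lambda$;
- **(P2)** the children of all nodes of $H(u)$;
- **(P3)** for each $z\in H(u)$, its strict descendants down to level $J_{t+1}-2\nu(z)$.

The procedure returns $\widehat S$ after stage $r$, or earlier if $F_t$ is empty.

**Theorem 1.** *Fix $c_1>0$ and let $k\ge k_0(d,c_1)$. For every $r\ge1$ and $\varepsilon\in(0,1]$, there are procedures that use fewer than $(1+\varepsilon)r$ rounds, return $\widehat S=S$ with probability at least $1-k^{-c_1}$ for every $\alpha\in\mathcal X_{k,\mu}$, and have the following costs.*

*(a) One has expected energy $O(R_r)$ and takes $O(k/\varepsilon)$ measurements in expectation.*

*(b) If $B\le k/L^4$, another uses energy $O(k(L+B)/\mu^2)$ and $O(k/\varepsilon)$ measurements on every run.*

**Theorem 2.** *For every $\delta>0$ there are $c>0$ and $k_0$, depending only on $d$ and $\delta$, such that the following holds for all $k\ge k_0$ and $r\ge1$. If a procedure uses at most $r$ rounds and has expected energy at most $cR_r$ on every $\alpha\in\mathcal X_{k,\mu}$, then $\mathbb P(\widehat S=S)\le\delta$ for some $\alpha\in\mathcal X_{k,\mu}$.*

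With $\varepsilon=1/r$, Theorem 1 uses at most $r$ rounds. The optimal expected energy in $r$ rounds is therefore $\Theta(R_r)$. Some cases follow, where $r_*=\log(p/k)/\log\log k$.

| Rounds | Order of $\mu^2\times$ optimal energy |
|---|---|
| $1$ | $p\log k$ |
| $2$ | $\sqrt{pk}\,\log k$ |
| fixed $r\ge3$ | $k(p/k)^{1/r}(\log k)^{2/r}$ |
| $r\ge r_*+2$ | $k\log k$ |

The procedure of [1] needs $h+1$ rounds in the worst case, even when each level is measured in one batch. Its guarantee can be had with fewer.

**Corollary 1.** *Fix $\varepsilon\in(0,1]$. For large $k$, recovery with probability $1-k^{-c_1}$ is possible in fewer than $(1+\varepsilon)(r_*+3)$ rounds, with $O(k)$ measurements and energy $O(k\log k/\mu^2)$ on every run. As $k\to\infty$, any procedure with this energy and with success probability bounded away from zero needs $(1-o(1))r_*$ rounds.*

*Proof.* Apply Theorem 1(b) with $r=\lceil r_*\rceil+2$, for which $B\le L$. Conversely, Theorem 2 forces $B/\log(eB)=O(L)$. Hence $\log B\le(1+o(1))\log L$, while $r\ge\log(p/k)/\log B$. ∎

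## III. Compressing a Stage

Measuring every probe and hint separately would take too many measurements. Instead we combine model-based CS [7] with debiasing on an independent sample followed by thresholding, as used for variable selection by Ndaoud and Tsybakov [8].

Let $V_t$ be the set of probes and hints of stage $t$. Call $\ell(u)=J_t-|u|$ the *lag* of a tip. Define the observable quantities
$$X_t=\sum_{u\in F_t}d^{\ell(u)}|H(u)|,\qquad Z_t=\sum_{u\in F_t}d^{\ell(u)}\Big(1+\sum_{z\in H(u)}d^{-\nu(z)}\Big),$$
and put $W_t=X_t+\kappa_tZ_t$ and $W_0=k$.

Stage $t$ consists of *attempts*, each taking one round. An attempt uses a guess $s$ for $|S\cap V_t|$. The first guess is
$$s_t=\lceil\max\{3k/(\varepsilon r),\,W_{t-1}\}\rceil,$$
and the guess is doubled until an attempt is accepted.

Let $\mathcal M$ be the family of subsets of $V_t$ with at most $s$ nodes in which every non-root node has its parent in the subset or in $F_{t-1}$, where $F_0=\emptyset$. Since $|F_{t-1}|\le s$, a top-down search describes such a subset by at most $2ds$ binary answers. Thus $|\mathcal M|\le4^{ds}$.

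For large constants $A$ and $C_0$, put $\theta=(\sqrt{Aq(v)}\,\alpha_v)_{v\in V_t}$ and $m=C_0s$. Draw three $m\times|V_t|$ matrices $G_1,G_2,G_3$ with independent uniform entries $\pm m^{-1/2}$, and observe $y_i=G_i\theta+w_i$ for $i=1,2,3$. This costs energy at most $3A\,q(V_t)$, where $q(U)=\sum_{v\in U}q(v)$. Then:

1. Let $\hat\theta$ minimize $\|y_1-G_1\theta'\|$ over vectors $\theta'$ supported within a member of $\mathcal M$.
2. Accept the attempt if $\|y_2-G_2\hat\theta\|^2\le130m$.
3. On acceptance, form $\tilde\theta=\hat\theta+G_3^T(y_3-G_3\hat\theta)$, and flag $v$ if $|\tilde\theta_v|\ge\frac12\sqrt{Aq(v)}$.

## IV. Discussion/Conclusion

Formula (1) gives the order of the optimal energy from non-adaptive to fully sequential sensing. We have not optimized the constants or the running time of the least squares step. Two questions remain open. One is the range $k<h^2$. The other is the full tradeoff when the budget must hold on every run and the error must be polynomially small. Theorem 1(b) settles the latter for bounded $r$ with $B\le k/L^4$, and for all $r\ge r_*+2$.

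## V. Proofs of Main Results

We begin with two lemmas about a single stage. Note that
$$J_{t+1}-J_t\ge b>\lambda,\qquad d^{J_{t+1}-J_t}\le d^{b+2}\kappa_t.\tag{2}$$

**Lemma 1.** *The following hold on every run.*

*(a) A probe has all or none of its children in $P_t$. Lags lie in $[0,\lambda]$, and are zero for $t=1$.*

*(b) If a tip $v$ of $P_{t+1}$ has lag $x\ge1$, then the path from the root to $v$, including $v$, contains an unflagged hint $z$ of stage $t$ with $q(z)\ge x/2$.*

*(c) $q(V_{t+1})=O(d^bW_t)$ for $t\ge0$.*

*(d) The tips of $P_r$ have level at least $h$.*

*Proof.* (a) Each rule adds whole sibling groups. By (P1), tips have level at least $J_{t+1}-\lambda$. By induction and (2), no rule goes deeper than level $J_{t+1}$.

(b) Let $v$ lie below $u\in F_t$. By (P2), $v\notin H(u)$. Let $z_0$ be its deepest ancestor in $H(u)$. Rule (P3) gives $2\nu(z_0)\ge x$. The child of $z_0$ toward $v$ is then an unflagged hint of weight $\nu(z_0)$.

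(c) The hints of one tip have total weight $\sum_{i=1}^\lambda d^i(\lambda+1-i)=O(L)$. So $q(V_{t+1})=O(L|P_{t+1}|)$. We have $|P_1|=O(kd^{b-\lambda})$. For $t\ge1$, counting the three rules gives
$$|P_{t+1}|\le dX_t+2d^{J_{t+1}-J_t-\lambda}Z_t .$$
Now use (2) and $L\le d^\lambda\le d^b$.

(d) Let $\kappa=\min\{r,b\}$. Since $\kappa_t\ge t\kappa/r$, we have $\prod_{t<r}\kappa_t\ge\kappa^{r-1}r!/r^r\ge(\kappa/e^2)^r$. For $r\ge2$, this and $d^\lambda\le dL$ give
$$d^{J_r-\lambda}\ge kd^{rb-2\lambda}\prod_{t<r}\kappa_t\ge kd^{-2\lambda}(dB)^r\ge p .$$
For $r=1$, the lags are zero and $d^{J_1}\ge kd^{-\lambda}\,dB\ge p$. ∎

We will use Bernstein's inequality [9, Thm. 2.8.1]. For a sum $\Sigma$ of $m$ independent centered variables of sub-exponential norm at most $K$, it states that
$$\mathbb P(|\Sigma|\ge\tau)\le2\exp\big(-c\min\{\tau^2/(mK^2),\,\tau/K\}\big).$$
We also use that, on a fixed $j$-dimensional coordinate subspace, $\|G_1x\|\ge\|x\|/2$ holds for all $x$ except with probability $2\cdot24^je^{-cm}$ [10, Lemma 5.1].

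Call a node *wrong* if it is flagged and outside $S$, or unflagged and in $S$.

**Lemma 2.** *Fix $\rho\in(0,1)$. For suitable $A$ and $C_0$, each attempt has an event $\mathcal E$ of probability $1-O(e^{-s})$ with two properties. On $\mathcal E$, the attempt is accepted if $S\cap V_t\in\mathcal M$. Also, for every $U\subseteq V_t$,*
$$\mathbb P(\mathcal E,\ \text{accepted},\ \text{all of }U\text{ wrong})\le\rho^{q(U)}\,\mathbb P(\text{accepted}).$$

*Proof.* Put $g=\theta-\hat\theta$. Let $\mathcal E$ be the event that:

- $\|w_1\|\le2\sqrt m$;
- $\|G_1x\|\ge\|x\|/2$ whenever $x$ is supported on a union of two members of $\mathcal M$;
- $\|G_ig+w_i\|^2$ is within a factor 2 of $\|g\|^2+m$, for $i=2,3$.

The two cited facts and a union bound give the stated probability for large $C_0$.

On $\mathcal E$, if $S\cap V_t\in\mathcal M$, then $\|G_1g\|\le2\|w_1\|$. So $\|g\|^2\le64m$, and the attempt is accepted. Whether or not $S\cap V_t\in\mathcal M$, acceptance and $\mathcal E$ together imply $\|g\|\le17\sqrt m$ and $\|G_3g+w_3\|\le23\sqrt m$.

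Condition on the first two samples, with the attempt accepted and $\|g\|\le17\sqrt m$. For a unit vector $x$,
$$\langle x,\tilde\theta-\theta\rangle=\langle G_3x,G_3g+w_3\rangle-\langle x,g\rangle$$
is a sum of $m$ independent centered terms of sub-exponential norm $O(m^{-1/2})$. For $\tau\le100\sqrt m$, Bernstein's inequality gives
$$\mathbb P(\mathcal E,\ \langle x,\tilde\theta-\theta\rangle\ge\tau)\le2e^{-c\tau^2}.\tag{3}$$
For $\tau>100\sqrt m$, the event in (3) implies $\|G_3x\|\ge\tau/(30\sqrt m)$. Since $\mathbb E e^{m\|G_3x\|^2/4}\le2^{m/2}$, this has probability at most $2^{m/2}e^{-\tau^2/3600}$. So (3) holds for all $\tau>0$.

A wrong node has $|\tilde\theta_v-\theta_v|\ge\frac12\sqrt{Aq(v)}$. Apply (3) with $\tau=\frac12\sqrt{Aq(U)}$ to the $2^{|U|}$ vectors having entries $\pm\sqrt{q(v)/q(U)}$ on $U$. For nonempty $U$, the resulting bound $2^{|U|+1}e^{-cAq(U)/4}$ is at most $\rho^{q(U)}$ when $A$ is large. ∎

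### A. Proof of Theorem 1

If $r>h$, we use $h$ stages instead, for which $B=O(1)$. So assume $r\le h\le\sqrt k$. Take $\rho=\min\{d^{-6},e^{-c_1-3}\}$.

By minimality of $b$, either $b=\lambda+1$ or $d^{b-1}\min\{r,b-1\}<e^2dB$. In both cases $kd^b=O(R_r)$.

**Correctness and rounds.** Call a stage *clean* if $\mathcal E$ holds in all its attempts, and no probe that is in $S$ or is a child of a node of $S$ is wrong. There are at most $dk+1$ such probes.

Suppose stages $1,\dots,t$ are clean. By Lemma 1(a) and induction, $\widehat S=S\cap(P_1\cup\dots\cup P_t)$, and the rest of $S$ lies strictly below $F_t$. By Lemma 1(d), $\widehat S=S$ if all stages are clean.

The levels of $V_t$ are at most $J_t+\lambda$, and for $t\ge2$ they exceed $J_{t-1}-\lambda$. By (2), each node belongs to at most three of these sets. Hence $k_t=|S\cap V_t|$ satisfies $\sum_tk_t\le3k$.

Until cleanness is first violated, every attempt with $s\ge k_t$ is accepted. If stage $t$ has $n_t\ge1$ rejections in that time, then
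$$n_ts_t\le2^{n_t-1}s_t<k_t .$$
So there are fewer than $\varepsilon r$ rejections in all. Since $s_t\ge\sqrt k$, Lemma 2 bounds the probability of a violation by
$$O(re^{-\sqrt k})+r(dk+1)\rho^L\le k^{-c_1-1}.\tag{4}$$

On a clean run, $(1+n_t)W_{t-1}\le W_{t-1}+k_t$, and the guesses in stage $t$ sum to $O(s_t+k_t)$. With Lemma 1(c), this gives
$$\text{energy}=O\Big(d^b\sum_{t=0}^{r-1}W_t\Big),\qquad \text{measurements}=O\Big(\frac k\varepsilon+\sum_{t=0}^{r-1}W_t\Big).\tag{5}$$

**Part (a).** In the analysis, set $F_t=\emptyset$ unless stages $1,\dots,t$ are clean. Let $I_{t,z}$ indicate that these stages are clean and that the hint $z$ of stage $t$ is wrong. Let $\mathcal F_{t-1}$ be the history before stage $t$, including $\zeta$. Summing Lemma 2 over attempts gives, for each set $U$ of hints,
$$\mathbb E\Big[\prod_{z\in U}I_{t,z}\,\Big|\,\mathcal F_{t-1}\Big]\le\rho^{q(U)}.\tag{6}$$

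Fix $\zeta$, and fix $u\in S$ with $x=J_t-|u|\in[0,\lambda]$. The hints of one stage along a root path have distinct weights. By Lemma 1(b) and (6), for $x\ge1$,
$$\mathbb P(\text{stages before }t\text{ clean},\ u\text{ a tip of }P_t\mid\zeta)\le\sum_{q\ge x/2}\rho^q\le2d^{-3x}.\tag{7}$$
The final bound is trivial for $x=0$.

Let $\partial(u)$ be the set of hints in $N(u)\setminus S$ whose parent is in $S$. A hint $z$ has at most $d^{q(z)}$ nodes of the block in its subtree. So for $u\in F_t$,
$$|H(u)\setminus S|\le\sum_{z\in\partial(u)}I_{t,z}d^{q(z)}.\tag{8}$$
A hint with parent $y$ has weight $\nu(y)$. By (6), the conditional mean of the right side of (8) is therefore at most $\sum_{y\in S\cap N(u)}d^{-\nu(y)}$.

Put $S_t=\{y\in S:\ J_t-\lambda\le|y|\le J_t+\lambda\}$, so that $\sum_t|S_t|\le2k$. Put $\psi(j)=d^{-j}\mathbf 1\{j\ge0\}$. For $y\in N(u)$ we have $x+\nu(y)=J_t+\lambda-|y|$. Multiplying (7) by $d^x$, using (8), and summing over $u$ gives
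$$\mathbb E[X_t\mid\zeta]=O(|S_t|),\qquad 
\mathbb E[Z_t\mid\zeta]=O\Big(\sum_{y\in S}\big[\psi(J_t-|y|)+\psi(J_t+\lambda-|y|)\big]\Big).$$

Now $J_t$ is uniform on $\kappa_t$ consecutive integers, and these ranges are disjoint for different $t$. Hence $\sum_t\kappa_t\mathbb E\psi(J_t-j)\le2$ for every integer $j$. It follows that $\mathbb E\sum_tW_t=O(k)$. By (5), clean runs contribute the claimed expected costs.

To control the other runs, halt before reaching $(1+\varepsilon)r$ rounds, energy $k^2d^b$, or $k^2/\varepsilon$ measurements. A clean run is never halted: it has $\sum_{t\ge1}X_t\le d^{2\lambda+1}k$ and $W_t\le(1+2r)X_t$, so $\sum_tW_t=O(k^{3/2}L^2)$. By (4), the other runs contribute at most $kd^b$ and $k/\varepsilon$ to the two expectations.

**Part (b).** Set $\kappa_t=1$, and let $b$ be the least integer above $\lambda$ with $d^b\ge dB$. Lemma 1 and (4)–(8) remain valid. Now $d^b=O(L+B)$ and $W_t\le3X_t$. It suffices to show that $\sum_tX_t=O(k)$ except with probability $2k^{-c_1-1}$, since we may then halt at the claimed budgets.

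Let $a_{t,z}\in[0,\Delta]$ be $\mathcal F_{t-1}$-measurable. Expanding $\prod_z(1+(e^{a_{t,z}/\Delta}-1)I_{t,z})$ and using (6) shows that
$$\exp\Big(\Delta^{-1}\sum_{i\le t}\sum_za_{i,z}\big(I_{i,z}-2\rho^{q(z)}\big)\Big)$$
is a supermartingale. So, except with probability $k^{-c_1-1}$,
$$\sum_{t,z}a_{t,z}I_{t,z}\le2\sum_{t,z}a_{t,z}\rho^{q(z)}+(c_1+1)\Delta L.\tag{9}$$

Let $Y_t=\sum_ud^{\ell(u)}|S\cap N(u)|$, summed over tips $u\in S$ of $P_t$, with $Y_t=0$ if an earlier stage is not clean. By Lemma 1(a) and (b),
$$Y_t\le|S_t|+\sum_zI_{t-1,z}\,d^{\min\{2q(z),\lambda\}}\,|S_t\cap T(z)|,$$
where the sum is absent for $t=1$. Its coefficients are at most $\Delta=d^{b+3\lambda}$. Their sum against $\rho^{q(z)}$ is at most $|S_t|\sum_{q\ge1}d^{-4q}\le|S_t|$. So (9) gives
$$\sum_tY_t\le6k+O((L+B)L^4)=O(k).$$

Finally, (8) gives
$$X_t\le Y_t+\sum_u\sum_{z\in\partial(u)}I_{t,z}\,d^{\ell(u)+q(z)},$$
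over the same tips $u$. These coefficients are at most $d^{2\lambda}$, and their sum against $\rho^{q(z)}$ is at most $Y_t$. A second use of (9) yields $\sum_tX_t\le3\sum_tY_t+O(L^3)=O(k)$. ∎

### B. Proof of Theorem 2

Consider a sequence of problems with $k\to\infty$ and expected energy at most $R=o(R_r)$. It suffices to find a subsequence, and random signals, for which $\mathbb P(\widehat S=S)\to0$. "With high probability" (w.h.p.) means with probability tending to one.

We build supports of deterministic size less than $k$ in the subtree of the root's first child. Adding the root and fixed nodes from the second child's subtree brings the size to exactly $k$. There is room because $k<p/d$. These known nodes can be subtracted from the observations. From now on, "the tree" means the first subtree and $h$ is its height, so $d^h\asymp p$ and $k<2d^h$.

Give every node an independent uniform sign, which is its coefficient if it lies in $S$. Also give every node an independent uniform *pointer* to one of its children. Declare certain levels *branching*, and fix a final level that is not branching.

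The *skeleton* grows from the root to the final level. It includes all children when entering a branching level, and only the child pointed to otherwise. Its $w$ nodes at the final level are the *free leaves*. Let $\xi_0,\xi_1,\dots$ be the path that follows the pointers at every level. Given the skeleton and the signs, it passes through a uniformly random free leaf.

Let $\Phi_t$ be the sensing matrix of round $t$. Let $e_t(v)$ be the squared norm of its column $v$, and put $e_t(U)=\sum_{v\in U}e_t(v)$. A node is *cold* if it and its siblings together receive energy at most $L/100$ over all rounds. Let $f$ be the number of cold free leaves.

**Lemma 3.** *Let $\mathbb P$ and $\mathbb Q$ be laws of the same procedure, with the same distribution of hidden variables. Suppose the conditional means of round $t$ differ by a vector $\Delta_t$, and that $\sum_t\|\Delta_t\|^2\le v$ on an event $E$. Then, for $\beta>1$,*
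$$\mathbb P(E)\le e^{(\beta-1)v/2}\,\mathbb Q(E)^{1-1/\beta}.$$

*Proof.* The likelihood ratio is $\Lambda=e^{M-V/2}$, where $V=\sum_t\|\Delta_t\|^2$, $M=\sum_t\langle\Delta_t,w_t\rangle$, and $w_t$ is the noise under $\mathbb Q$. Since $\mathbb E_{\mathbb Q}e^{\beta M-\beta^2V/2}=1$, we have $\mathbb E_{\mathbb Q}[\Lambda^\beta\mathbf 1_E]\le e^{\beta(\beta-1)v/2}$. Apply Hölder's inequality. ∎

**Lemma 4.** *Suppose that, given the rest of $S$ and their parents, the free leaves are independent uniform children of distinct parents. If $f\ge k^{1/4}$ w.h.p., then $\mathbb P(\widehat S=S)\to0$.*

*Proof.* Under $\mathbb Q_i$, generate the data with free leaf $i$ moved cyclically to its next sibling. This move preserves the prior. So $\mathbb Q_i(\widehat S=S)$ is the $\mathbb P$-probability that $\widehat S$ equals $S$ with leaf $i$ moved backward. These events are disjoint, so $\sum_i\mathbb Q_i(\widehat S=S)\le1$.

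When leaf $i$ is cold, Lemma 3 applies with $v=L/50$. Taking $\beta=8$ gives
$$k^{1/4}\,\mathbb P(\widehat S=S,\ f\ge k^{1/4})\le\sum_i\mathbb P(\widehat S=S,\ i\text{ cold})\le k^{0.07}w^{1/8}\le k^{0.195}.\qquad∎$$

All priors below have the independence required by Lemma 4. Passing to a subsequence, either $R_r=O(kL)$, or
$$\frac{B}{L\min\{r,\log(eB)\}}\to\infty.\tag{10}$$
Cases 2–4 assume (10).

**Case 1: $R_r=O(kL)$.** Let $w=d^{j_0}$ be the largest power of $d$ with $3w<k$. Let $S$ be the skeleton with branching levels $1,\dots,j_0$ and final level $j_0+1$. The expected number of free leaves that are not cold is at most $100R/L=o(w)$. Apply Lemma 4.

**Case 2: $r=1$.** Take the largest $j_0\le h$ with $d^{j_0}(h-j_0+2)<k$, and put $h'=h-j_0\ge1$. Let $S$ be the skeleton with branching levels $1,\dots,j_0$ and final level $h$. Then $|S|<k$ and $w=d^{j_0}\asymp k/h'\gtrsim\sqrt k$.

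The expected number of level-$h$ nodes that are not cold is at most $100dR/L=o(d^h)$. The node $\xi_h$ is uniform and independent of $\Phi_1$. So $\mathbb Ef=(1-o(1))w$, and Lemma 4 applies.

The last two cases compare the experiment with one in which the deep part of the signal is hidden from early rounds. This general device is familiar from lower bounds for parallel algorithms, such as [11].

**Case 3: $2\le r\le\log(eB)$.** Here $R=o(kB/r)$.

*The prior.* Let $w_0=d^{j_0}$ be the largest power of $d$ with $5rw_0<k$. Let $a$ be the largest integer with $j_0+ra+(r-2)\lambda\le h$. Then $d^a\asymp B/L\to\infty$, and
$$R=o(w_0d^{a+\lambda}).\tag{11}$$
Define levels $j_1<\dots<j_r$ by letting $j_t-j_{t-1}$ equal $a+\lambda$ for $t\le r-2$, and $a$ for $t=r-1,r$. For $0\le t<r$, put $\gamma_t=\lceil\log_d(j_{t+1}-j_t)\rceil$. This sequence is nonincreasing, and $\gamma_t\le j_{t+1}-j_t$. Since $r(a+\lambda)=O(r\log B)=O(h)$, we have $w_0d^{-\gamma_t}\gtrsim k/h\ge\sqrt k$.

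The final level is $j_r$. The branching levels are $1,\dots,j_0-\gamma_0$, together with the intervals $(j_t-\gamma_{t-1},\,j_t-\gamma_t]$ for $1\le t<r$. The skeleton then has $w_0d^{-\gamma_t}$ nodes at level $j_t-\gamma_t$, and does not branch in $(j_t-\gamma_t,j_t]$. In particular, $w=w_0d^{-\gamma_{r-1}}\gtrsim\sqrt k$.

Form $S$ from the skeleton by adding, for each $0\le t<r$, all descendants down to level $j_t$ of the skeleton nodes at level $j_t-\gamma_t$. Levels up to $j_0$ contain at most $2w_0$ nodes. In $(j_t,j_{t+1}]$, the width of $S$ is first $w_0d^{-\gamma_t}$ and then grows geometrically to at most $w_0$, so these levels contain at most $3w_0$ nodes. Hence $|S|\le(3r+2)w_0<k$.

Put $u_t=\xi_{j_t-\gamma_t}$. Let $\alpha^{(t)}$ be the restriction of $\alpha$ to the strict descendants of $\xi_{j_t}$. Obtain $(\alpha',\xi')$ by redrawing the pointers in $T(u_{r-1})$, keeping all signs. This pair has the same law as $(\alpha,\xi)$, and at most one free leaf changes.

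*The first $r-1$ rounds.* We claim that
$$V:=\sum_{t<r}\|\Phi_t(\alpha-\alpha')\|^2\le L/10\quad\text{w.h.p.}\tag{12}$$
For $1\le t<r$, define
$$K_t=e_t(T(u_{t-1}))\,d^{-(j_t-j_{t-1}+\gamma_{t-1})},\qquad K=\sum_{t\le r-2}K_t+d^{-\lambda}K_{r-1}.$$
Given the skeleton and the data, $u_{t-1}$ is uniform among $w_0d^{-\gamma_{t-1}}$ nodes. So $\mathbb EK\le R/(w_0d^{a+\lambda})=o(1)$. Choose $\eta\to0$ such that $K\le\eta$ w.h.p. Let $A_t=\{K_1+\dots+K_t\le\eta\}$ for $t\le r-2$, and let $A_{r-1}=\{K\le\eta\}$.

Under $\mathbb Q^0$, each round $t\le r-2$ measures $\alpha-\alpha^{(t)}$ in place of $\alpha$. Let $\mathcal G_t$ be generated by:

- the noise and the procedure's internal randomness;
- $u_t$ and the pointers outside $T(u_t)$;
- all signs except those in $T(u_t)$ at levels greater than $j_t$.

These σ-fields increase. The vector $\alpha-\alpha^{(t)}$ is $\mathcal G_t$-measurable, because its support inside $T(u_t)$ is exactly the complete subtree down to level $j_t$. So, under $\mathbb Q^0$, each of $\Phi_t$, $K_t$ and $A_t$ is $\mathcal G_{t-1}$-measurable for $t<r$.

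Given $\mathcal G_{t-1}$, each of $\xi_{j_t}$ and $\xi'_{j_t}$ is uniform on the $d^{j_t-j_{t-1}+\gamma_{t-1}}$ nodes of that level in $T(u_{t-1})$. The vector $\alpha-\alpha'$ is supported strictly below these two nodes. The independent signs cancel all cross terms, so
$$\mathbb E_{\mathbb Q^0}\big[\|\Phi_t\alpha^{(t)}\|^2\mid\mathcal G_{t-1}\big]\le K_t,\qquad 
\mathbb E_{\mathbb Q^0}\big[\|\Phi_t(\alpha-\alpha')\|^2\mid\mathcal G_{t-1}\big]\le2K_t.\tag{13}$$

Let $\mathbb Q$ delete $\alpha^{(t)}$ in round $t\le r-2$ only when $A_t$ holds. The events $A_t$ decrease, so on $A_t$ the experiments $\mathbb Q$ and $\mathbb Q^0$ agree through the choice of $\Phi_t$. By (13),
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\tfrac12\,\mathbb E_{\mathbb Q}\sum_{t\le r-2}\mathbf 1_{A_t}K_t\le\frac\eta2,\qquad 
\mathbb E_{\mathbb Q}[V\mathbf 1_{A_{r-1}}]\le2\eta(1+d^\lambda)=o(L).$$
Markov's and Pinsker's inequalities now give (12).

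*Cold leaves.* Under $\mathbb P$, the expected number of level-$j_r$ nodes of $T(u_{r-1})$ that are not cold is at most $100dR/(Lw)$. Given $u_{r-1}$ and the data, $\xi'_{j_r}$ is uniform among $d^{a+\gamma_{r-1}}$ nodes. By (11), it is cold w.h.p.

Consider the event
$$E=\{f<k^{1/4},\ \xi'_{j_r}\text{ cold},\ V\le L/10\}.$$
It depends on $\Phi_r$, but not on the observations of round $r$. Let $\mathbb P'$ generate the data from $\alpha'$. On $E$, the signal $\alpha'$ has at most $k^{1/4}+1$ cold free leaves, and $\xi'_{j_r}$ is one of them. Under $\mathbb P'$, that node is a uniform free leaf given $\alpha'$ and the data. Therefore
$$\mathbb P'(E)\le(k^{1/4}+1)/w=O(k^{-1/4}).$$
Apply Lemma 3 with $\beta=2$ to the first $r-1$ rounds. It gives $\mathbb P(E)=O(k^{1/20-1/8})\to0$. Thus $f\ge k^{1/4}$ w.h.p., and Lemma 4 applies.

**Case 4: $r>\log(eB)$.** Here $R=o(kB/\log B)$. By (10), $r>\log L$, so $B\asymp(p/k)^{1/r}$. Use the prior of Case 2. From $d^{h'}\asymp h'p/k$, we get $h'\asymp r\log B$ and $d^{h'/r}\gtrsim B$.

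Put $E_t=e_t(T(\xi_{j_0}))$ and $b_t=\lceil\log_d(1+E_t)\rceil$. We have $\mathbb E\sum_tE_t\le R/w=o(rB)$. By Markov's inequality and concavity of the logarithm, there is a sequence $\omega\to\infty$ such that the event
$$\mathcal C=\Big\{\sum_tb_t\le h'-\omega r\Big\}$$
holds w.h.p.

Continue $\xi$ below level $h$, where coefficients and energies are zero. For a vector $\mathbf x=(x_1,\dots,x_r)$ of nonnegative integers, put $|\mathbf x|=\sum_tx_t$, $i_0=j_0$, and $i_t=i_{t-1}+b_t+x_t$. Let $\mathcal D_{\mathbf x}$ be the event that, for each $t$, $x_t$ is the largest $x\ge1$ satisfying
$$e_t(\xi_{i_{t-1}+b_t+x})>d^{-x/2},\tag{14}$$
or is zero if there is no such $x$. These events partition the sample space.

Under $\mathbb Q_{\mathbf x}$, round $t$ measures $\alpha$ with the nodes of $\xi$ at levels greater than $i_t$ deleted. On $\mathcal D_{\mathbf x}$, this changes the mean of each round by a vector of norm at most $\sum_{x\ge1}d^{-x/4}<6$.

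Under $\mathbb Q_{\mathbf x}$, the continuation of $\xi$ is uniform given $\xi_{i_{t-1}}$, the earlier rounds, and $\Phi_t$. At most $E_td^{x_t/2}$ nodes of $T(\xi_{j_0})$ have $e_t>d^{-x_t/2}$. So if $x_t\ge1$, then (14) holds at $x=x_t$ with conditional probability at most
$$E_td^{x_t/2}/d^{b_t+x_t}\le d^{-x_t/2}.$$
Whether it holds is determined by $\Phi_t$ and $\xi_{i_t}$, so these bounds multiply.

Recovering $S$ requires identifying $\xi_h$ within $T(\xi_{j_0})$. Given the data and $\xi_{i_r}$, this has probability at most $d^{-(h-i_r)_+}$. On $\mathcal C$ we have $h-i_r\ge\omega r-|\mathbf x|$. Hence
$$\mathbb Q_{\mathbf x}(\mathcal D_{\mathbf x},\ \mathcal C,\ \widehat S=S)\le d^{-|\mathbf x|/2-(\omega r-|\mathbf x|)_+}\le d^{-(|\mathbf x|+\omega r)/4}.$$
Apply Lemma 3 with $\beta=2$ and $v=36r$, and sum over $\mathbf x$:
$$\mathbb P(\mathcal C,\ \widehat S=S)\le\Big(\frac{e^{18}\,d^{-\omega/8}}{1-d^{-1/8}}\Big)^r\to0 .$$
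This completes the proof. ∎

## References

[1] A. Soni and J. Haupt, "Efficient adaptive compressive sensing using sparse hierarchical learned dictionaries," arXiv:1111.6923, 2011.

[2] A. Soni and J. Haupt, "On the fundamental limits of recovering tree sparse vectors from noisy linear measurements," *IEEE Trans. Inf. Theory*, 2014. arXiv:1306.4391.

[3] M. L. Malloy and R. D. Nowak, "Near-optimal adaptive compressed sensing," *IEEE Trans. Inf. Theory*, 2014. arXiv:1306.6239.

[4] R. M. Castro and E. Tánczos, "Adaptive compressed sensing for support recovery of structured sparse sets," arXiv:1410.4593, 2014.

[5] A. Kamath and E. Price, "Adaptive sparse recovery with limited adaptivity," *Proc. SODA*, 2019.

[6] D. Gerbner and B. Keszegh, "Path search in the pyramid and in other graphs," *J. Stat. Theory Pract.*, 2012.

[7] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2010.

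[8] M. Ndaoud and A. B. Tsybakov, "Optimal variable selection and adaptive noisy compressed sensing," arXiv:1809.03145, 2018.

[9] R. Vershynin, *High-Dimensional Probability*, Cambridge Univ. Press, 2018.

[10] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.

[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.
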